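# Stochastic Stability and Strong Equilibrium in Payoff-Based Discounted Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study discounted stochastic fictitious play when players observe only their own payoffs, possibly with small errors. Each player values an action at the discounted average of what it has paid her. The rest points are the usual perturbed equilibria, but for small gain and noise the long run is governed by coalitional incentives, although no player is aware of the others. In almost every finite game, the states that resist escape at the leading exponential order are exactly the pure equilibria immune to correlated coalitional deviations. I call these conditionally strong. If coalitional improvements can lead from every action profile to such an equilibrium, then long run play concentrates on these equilibria from any initial history. These two results assume that large negative payoff errors are possible, though exponentially rare. Play then selects stable matchings in marriage markets with strict preferences and costly failed proposals. With or without payoff errors, it selects a strictly Pareto dominant profile whenever one exists, for any number of players.

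## 1. INTRODUCTION

When a game has several strict equilibria, convergence theorems for learning do not say which one will be played. Stochastic stability, as developed by Kandori, Mailath, and Rob (1993) and Young (1993), compares the rare transitions between them. Williams (2018) brought this approach to the stochastic fictitious play of Fudenberg and Kreps (1993). His players discount old observations, and he lets the discount rate, or gain, vanish with the noise held fixed. He concludes that risk dominance decides symmetric 2×2 games, and he treats larger games numerically. He also notes that payoff-based versions of the model have been studied for convergence, but not for stochastic stability.

This paper studies such a version. I keep the exponential discounting and the perturbed best responses, but a player no longer sees what her opponents do. She evaluates each action by the payoffs she received when she used it. The rest points do not change, but the selection changes in kind.

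The reason is that a rarely used action is judged on very little data. Suppose that several players happen to try new actions at the same dates, and that all of them do better. A short run of such coincidences outweighs everything they remember about these actions. They adopt them, and the payoffs that follow confirm the choice. A coalition has then deviated, although none of its members knows that it exists.

There are two main results. Both concern small gain and small noise, with no restriction on their relative size, so they cover Williams's limit at any sufficiently small fixed noise. Both allow logit or probit choice, and assume recording errors which are typically small but can be very unfavorable.

* **Theorem 3.1** classifies all states, pure or mixed, in almost every finite game. A state resists escape at the leading exponential order if and only if it is a *conditionally strong* equilibrium. This refines the pure strategy strong equilibrium of Aumann (1959), and it can be checked by a linear program.
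* **Theorem 4.1** is global. If a sequence of coalitional improvements leads from every profile to a conditionally strong equilibrium, then play spends almost all of its time at these equilibria. No potential, supermodularity or convergence of the mean dynamics is assumed.

It follows that a strictly Pareto dominant profile is always selected, even with exact payoff records. It also follows that play reaches the core of contracting markets with strict preferences and costly failed proposals, provided that successive blocking can lead to the core.

The main difficulty is that the mean dynamics may have mixed rest points, cycles or worse, so that the usual comparison of trees over finitely many equilibria is unavailable. I show that in every game, and from every history, play can be steered to a pure profile at negligible cost.

Several lines of work are related. Coalitional stability arises in the evolutionary models of Jackson and Watts (2002), Newton (2012) and Sawa (2014), where groups are allowed to move together. Here joint moves are a conclusion. Rules using only own payoffs can be designed to select potential maximizers (Marden and Shamma, 2012), efficient pure equilibria (Pradelski and Young, 2012), or the core of assignment games (Nax and Pradelski, 2015). These rules rely on baselines, moods or aspiration adjustment. Chasparis (2017) studies the stochastic stability of learning automata. The rule here is the discounted form of the sample mean procedure of Bravo (2016), which builds on Cominetti, Melo, and Sorin (2010). Its estimator is standard for nonstationary bandits (Garivier and Moulines, 2011).

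The idea that accidental correlation favors efficiency is not mine. In Robson and Vega-Redondo (1996), a few mutants who happen to meet each other are imitated, which yields efficiency in two-player games of common interest. Spurious correlation drives the escapes in Cho, Williams, and Sargent (2002) and Cho and Williams (2024). It also drives the algorithmic collusion in Hansen, Misra, and Pai (2021) and Banchio and Mantegazza (2022). Dolgopolov (2024) and Xu and Zhao (2026) find the stochastically stable states of Q-learning in the prisoner's dilemma and in Bertrand-style games, with a fixed step size per use of an action. I know of no earlier result that derives a coalitional solution concept for general finite games from independent averaging of payoffs.

Section 2 presents the model. Section 3 classifies the stable states. Section 4 analyzes escapes and the long run, and Section 5 applies the results. Section 6 concludes. Most proofs are in Appendix A.

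## 2. PAYOFF-BASED DISCOUNTED STOCHASTIC FICTITIOUS PLAY

There are $n$ players. Player $i$ has a finite set $A_i$ of at least two actions. Let $A=\prod_iA_i$ and $m=\sum_i|A_i|$. Payoffs are scaled so that $u_i:A\to[0,1]$. At date $t$ the profile $a_t$ is played, and player $i$ records the payoff
$$r_{i,t}=u_i(a_t)+\xi_{i,t},$$
where the error satisfies $|\xi_{i,t}|\le3$. The history of actions and errors before date 0 is arbitrary, except that each action has been used at least once.

Given a gain $\varepsilon\in(0,1)$, an observation of age $k\ge1$ has weight $\omega_k=\varepsilon(1-\varepsilon)^{k-1}$. The discounted frequency of play is $\theta_t=\sum_k\omega_k\delta_{a_{t-k}}$. Player $i$ does not observe it. For each of her actions $b$ she keeps a weight and an estimate:
$$N_t(i,b)=\sum_k\omega_k1_{\{a_{i,t-k}=b\}},\qquad Q_t(i,b)=\frac{1}{N_t(i,b)}\sum_k\omega_k1_{\{a_{i,t-k}=b\}}\,r_{i,t-k}.$$
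All estimates lie in $[-3,4]$. If she plays $b$ at date $t$, then
$$Q_{t+1}(i,b)=Q_t(i,b)+\frac{\varepsilon}{N_{t+1}(i,b)}\,[r_{i,t}-Q_t(i,b)],\tag{1}$$
and her other estimates do not change. The step size in (1) lies in $[\varepsilon,1]$.

Each player maximizes her estimate plus a private choice shock, which she knows and does not include in her record. The *shortfall* of action $b$ is
$$g_t(i,b)=\max_{b'}Q_t(i,b')-Q_t(i,b).$$
The precision of all noise is indexed by $\lambda\ge1$, and I use only the following bounds.

**Assumption 2.1.** *There are constants $\kappa\in(0,1)$ and $K>0$, and a positive function $\phi$ on $(0,\infty)$, with the following properties. Given the history, the actions and errors at date $t$ are mutually independent, and for all $x>0$:*

1. *$P(a_{i,t}=b)\ge\kappa\exp(-K\lambda g_t(i,b))$, and $P(a_{i,t}=b)\le\exp(-\lambda\phi(x))$ whenever $g_t(i,b)\ge x$;*
2. *$P(|\xi_{i,t}|>x)\le\exp(-\lambda\phi(x))$;*
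3. *$P(\xi_{i,t}\le-2)\ge\kappa\exp(-K\lambda)$.*

Part 1 holds for logit choice with parameter $\lambda$. It also holds for normal choice shocks with variance $1/\lambda$, by the standard normal tail bounds and $g_t\le7$. Parts 2 and 3 hold for $N(0,1/\lambda)$ errors conditioned to lie in $[-3,3]$. Exact records satisfy part 2 but not part 3. The assumption is maintained unless stated otherwise.

The phrase *for small noise and gain* means for all $\lambda\ge\lambda_0$ and $\varepsilon\le\varepsilon_0$. The thresholds may depend on the game, on $\kappa,K,\phi$, and on quantities fixed earlier in the statement. They never depend on the history.

The link with Williams (2018) is direct. His player evaluates $b$ against the marginal distribution of her opponent's action under $\theta_t$. Apart from recording errors, mine evaluates $b$ against the conditional distribution given $a_i=b$. At a rest point of the mean dynamics, $\theta$ is the product of the players' choice distributions, so conditioning has no effect. With the same choice shocks and mean zero errors, the two models therefore have the same rest points.

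## 3. STABILITY AND COALITIONS

### 3.1. Joint Deviations

**Definition 3.1.** A profile $z\ne e$ is an *improvement* on $e$ if $u_i(z)>u_i(e)$ for every $i$ with $z_i\ne e_i$. An *improvement path* is a finite sequence of profiles, each an improvement on the one before. Paths of length zero are allowed.

A profile with no improvement is a strong equilibrium in pure strategies. Learning can also produce correlated deviations, in which the set of deviators varies from date to date.

**Definition 3.2.** A *joint deviation* from $e$ is a probability distribution $\nu$ on $A\setminus\{e\}$. A pair $(i,b)$ is *active* if $b\ne e_i$ and $\nu(a_i=b)>0$. The deviation is *weakly profitable* if
$$E_\nu[u_i\mid a_i=b]\ge u_i(e)\quad\text{for every active pair }(i,b),$$
and *strictly profitable* if all these inequalities are strict. The profile $e$ is *conditionally strong* if it has no weakly profitable joint deviation. Let $\mathcal E$ be the set of such profiles.

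Taking $\nu$ to be a point mass shows that every $e\in\mathcal E$ is a strict Nash equilibrium and has no improvement. Correlated deviations by a fixed coalition appear in Moreno and Wooders (1996). Here the coalition is random, and a deviator conditions only on her own action.

**Lemma 3.1.** *A profile $e$ is conditionally strong if and only if there are weights $w(i,b)\ge0$, for $b\ne e_i$, such that*
$$\sum_{i:\,a_i\ne e_i}w(i,a_i)\,[u_i(a)-u_i(e)]\le-1\quad\text{for all }a\ne e.\tag{2}$$

*Proof.* Consider the zero-sum game in which the maximizer picks $a\ne e$, the minimizer picks $(i,b)$ with $b\ne e_i$, and the payoff is $1_{\{a_i=b\}}[u_i(a)-u_i(e)]$. The profile $e$ is conditionally strong exactly when the value is negative. By the minimax theorem, this holds exactly when some mixed strategy of the minimizer can be rescaled to satisfy (2). ∎

### 3.2. Stability Results

Let $x$ be a distribution on $A$. Let $\mathcal T(x,\rho)$ be the supremum, over initial histories, of the expected first date at which the total variation distance from $\theta_t$ to $x$ exceeds $\rho$.

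**Definition 3.3.** The state $x$ is *deep* if for every $\rho>0$ there is $c>0$ such that $\mathcal T(x,\rho)\ge\exp(c\lambda/\varepsilon)$ for small noise and gain. It is *shallow* if there is $\rho>0$ such that, for every $\delta>0$, $\mathcal T(x,\rho)\le\exp(\delta\lambda/\varepsilon)$ for small noise and gain.

The order $\lambda/\varepsilon$ is that of a whole memory span of unlikely choices. No state is both deep and shallow.

**Theorem 3.1.** *Under Assumption 2.1, in every finite game:*

1. *$\delta_e$ is deep if $e$ is conditionally strong.*
2. *Every state that is not a point mass is shallow.*
3. *$\delta_e$ is shallow if $e$ has an improvement, or if $e$ is a strict Nash equilibrium with a strictly profitable joint deviation.*

*Outside a set of payoffs of Lebesgue measure zero, these cases are exhaustive. The deep states are then exactly the conditionally strong equilibria, and all other states are shallow.*

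**Example 3.1.** Consider the following game, with payoffs divided by 5.

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | 2, 2 | 0, 0 | 0, 0 |
| **2** | 0, 0 | 5, 1 | 1, 5 |
| **3** | 0, 0 | 1, 5 | 5, 1 |

The profile $(1,1)$ is a strict equilibrium with no improvement. However, under the uniform distribution on $\{2,3\}^2$, every action used pays 3 on average. Hence $(1,1)$ is shallow, and immunity to pure deviations is not enough for depth.

## 4. ESCAPE AND STOCHASTIC STABILITY

Depth is a local property. To find where play spends its time, we must also know where escapes lead.

Let $\gamma\le1$ be the smallest positive difference between two payoffs of the same player, with $\gamma=1$ if there is none. Fix weights satisfying (2) for each $e\in\mathcal E$, and let $W\ge1$ bound their sums $\sum_{i,b}w(i,b)$. Put
$$\tau=\min\{\gamma/10,\ 1/(12W)\}.$$
Call a period *accurate* if $|\xi_i|\le\tau$ for all players. The *residue* of a profile $e$ is
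$$y_t(e)=1-\sum_k\omega_k1_{\{a_{t-k}=e,\ \text{period }t-k\text{ accurate}\}}.$$
A small residue means that play has settled at $e$. In particular, $\theta_t(e)\ge1-y_t(e)$.

### 4.1. Three Large Deviation Bounds

The first bound says that settling is cheap in every game.

**Proposition 4.1.** *For all $y\in(0,1)$ and $\delta>0$ there is $H<\infty$ such that the following holds for small noise and gain. From every history, with probability at least $\exp(-\delta\lambda/\varepsilon)$, some profile has residue at most $y$ within $H/\varepsilon$ periods.*

The idea is to let the players keep a profile slightly longer than they would like. Whenever someone then abandons an action, one of her unused estimates falls. Estimates are bounded, so this cannot go on forever, and the total cost of the delays is small. That the estimates of abandoned actions only move down is familiar from Sarin and Vahid (1999).

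The second bound says that coalitional improvements are cheap.

**Proposition 4.2.** *There are constants $c_2,C_2,\bar y>0$ such that the following holds for all large $\lambda$. Suppose that an improvement path leads from $e$ to $z$, that*
$$\max\{\varepsilon,\exp(-c_2\lambda)\}\le y\le\bar y,$$
*and that $y_t(e)\le y$. Then with probability at least $\exp(-C_2\lambda y/\varepsilon)$ we have $y_s(z)\le y$ at some date $s\in[t,\ t+C_2\log(1/y)/\varepsilon]$.*

For fixed $\lambda$ and small $\varepsilon$, we may take $y=\exp(-c_2\lambda)$. The cost of the transition is then at most $C_2\lambda\exp(-c_2\lambda)$, which vanishes with the noise. If instead $\lambda=L\log(1/\varepsilon)$ with $L\ge1/c_2$, we may take $y=\varepsilon$. The probability is then at least $\varepsilon^{C_2L}$, which is polynomial in the gain.

The third bound says that conditionally strong equilibria persist. Put $C_1=3(14W+1)$.

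**Proposition 4.3.** *Let $e\in\mathcal E$ and $0<\rho\le1/(32W)$. There is $c_1>0$ such that the following holds for small noise and gain. If $y_t(e)\le\rho/C_1$, then for every $M\ge1$,*
$$P\big(y_s(e)>\rho\text{ for some }s\in[t,t+M]\big)\le M\exp(-c_1\lambda/\varepsilon).$$

A player uses an action willingly only if it has paid about as well as her equilibrium action. By (2), the deviating actions cannot all have done so. The weight away from $e$ must therefore be supported by noise.

### 4.2. The Long Run Distribution

For a set $D$ of states, define its long run share as
$$\bar\mu(D)=\limsup_{t\to\infty}\frac1t\sum_{s<t}P(\theta_s\in D).$$
The next bounds hold for every initial history, and hence also under every stationary distribution of the process.

**Theorem 4.1.** *Let Assumption 2.1 hold.*

1. *In every finite game there are $\rho,c>0$ with the following property. If $e\notin\mathcal E$ and an improvement path leads from $e$ to $\mathcal E$, then for small noise and gain,*
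$$\bar\mu\{\theta:\theta(e)\ge1-\rho\}\le\exp(-c\lambda/\varepsilon).$$
2. *Suppose that an improvement path leads from every profile to $\mathcal E$. Then for every $\rho>0$ there is $c>0$ such that, for small noise and gain,*
$$\bar\mu\{\theta:\theta(e)<1-\rho\text{ for all }e\in\mathcal E\}\le\exp(-c\lambda/\varepsilon).$$

In part 2, fix any $\lambda\ge\lambda_0$ and let the gain vanish, as in Williams (2018). Then every stochastically stable state lies within $\rho$ of a conditionally strong equilibrium.

## 5. STOCHASTIC STABILITY IN TWO CLASSES OF GAMES

### 5.1. Games of Common Interest

**Corollary 5.1.** *Suppose that a profile $z$ gives every player strictly more than any other profile does. Under parts 1 and 2 of Assumption 2.1 alone, for every $\rho>0$ there is $c>0$ such that, for small noise and gain,*
$$\bar\mu\{\theta:\theta(z)<1-\rho\}\le\exp(-c\lambda/\varepsilon).$$

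Here $\mathcal E=\{z\}$, and $z$ improves on every other profile. So with part 3 of the assumption, the corollary is immediate from Theorem 4.1. Appendix A.7 removes part 3, and thus covers exact payoff records.

The corollary applies to generic identical interest games, to stag hunts, and to minimum effort games of any size in which higher common effort benefits everyone. It places no bound on the losses from miscoordination. Consider Example 3.1 of Williams (2018):

| | 1 | 2 |
|---|---|---|
| **1** | 3, 3 | 2, 0 |
| **2** | 0, 2 | 4, 4 |

The risk dominant equilibrium is $(1,1)$. After payoffs are scaled, players who see only their own payoffs select $(2,2)$.

### 5.2. Contracts and Matching

Consider a finite set of contracts, each with a nonempty set of parties. Party $i$ values contract $k$ at $v_i(k)$, and her values are distinct. Each player has exactly one contract in which she is the only party, called staying alone.

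Each player names a contract to which she is a party. A contract is executed if all its parties name it. A player whose contract is not executed gets a payoff strictly below that of staying alone.

An *allocation* is a profile at which every named contract is executed. A contract *blocks* an allocation if all its parties strictly prefer it to their present contracts. The *core* is the set of unblocked allocations. In a *blocking move*, the parties to a blocking contract adopt it, and the partners they abandon stay alone.

**Corollary 5.2.** *In this game $\mathcal E$ is the core. If from every allocation some finite sequence of blocking moves leads to the core, then under Assumption 2.1 the conclusion of Theorem 4.1(2) holds.*

*Proof.* At a profile that is not an allocation, a player whose contract fails improves by staying alone. At a blocked allocation, the parties to a blocking contract have an improvement. So $\mathcal E$ is contained in the core.

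Now let $e$ be in the core. Put $w(i,k)=1$ if $v_i(k)>v_i(e_i)$, and $w(i,k)=(n+1)/\gamma$ otherwise. Take $a\ne e$ and consider the sum in (2).

A deviator whose contract fails loses at least $\gamma$, because staying alone does not block $e$. So if all deviators fail, the sum is at most $-\gamma$. Otherwise some deviator's contract is executed. No party named that contract at $e$, since $e$ is an allocation, so all its parties are deviators. It does not block $e$, so one of them strictly loses, and her term is at most $-(n+1)$. Each positive term is at most 1, so the sum is at most $-1$. Rescaling gives (2).

Finally, moving the failed proposers one at a time to staying alone is an improvement path to an allocation. A blocking move is one improvement followed by such a path. Theorem 4.1 now applies. ∎

Roth and Vande Vate (1990) prove that in a marriage market, blocking moves can lead from any matching to a stable one. Diamantoudi, Miyagawa, and Xue (2004) prove the same for roommate problems with strict preferences, whenever a stable matching exists. In both settings, our players therefore spend almost all their time at stable matchings.

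## 6. CONCLUSION

Replacing observation of actions by observation of own payoffs leaves the rest points of discounted fictitious play unchanged. But it makes the evaluation of unused actions volatile, and this lets independent players find deviations that benefit them jointly. For generic payoffs and small noise and gain, only conditionally strong equilibria are deep. They carry the long run whenever improvement paths lead to them from every profile.

Several questions remain open. I have not ranked conditionally strong equilibria against each other. When there are none, as in the prisoner's dilemma, every state is generically shallow, and the long run depends on finer costs. Proposition 4.2 bounds the probability of a transition from a settled history, and does not give polynomial convergence from arbitrary histories. Finally, the arguments use discounting in calendar time, and do not cover Q-learning with a fixed step per use of an action.

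## APPENDIX A: Proofs

### A.1. Preliminaries

Every record of player $i$ is within 4 of $u_i(e)$. Hence, if $y_t(e)\le1/2$,
$$|Q_t(i,e_i)-u_i(e)|\le\tau+8y_t(e),\qquad N_t(i,b)\le y_t(e)\ \text{ for }b\ne e_i.\tag{A.1}$$

Call a period *bad* if it is inaccurate, or if some player chooses an action with shortfall at least $\tau$. Given any history, a period is bad with probability at most
$$p=(n+m)\exp(-\lambda\phi(\tau)).$$
Let $B_t=\sum_{k=1}^t\omega_k1_{\{\text{period }t-k\text{ bad}\}}$.

**Lemma A.1.** *For every $x>0$ there is $c>0$ such that $P(B_t>x)\le\exp(-c\lambda/\varepsilon)$ for all large $\lambda$, all $\varepsilon$ and all $t$.*

*Proof.* Let $h=\log(1/p)>0$. For $v\in[0,1]$, convexity gives
$$1+p(\exp(hv)-1)\le1+pv(\exp(h)-1)\le\exp(v).$$
Apply this with $v=(1-\varepsilon)^{k-1}$ and condition successively. The result is $E\exp(hB_t/\varepsilon)\le\exp(1/\varepsilon)$. Thus $P(B_t>x)\le\exp((1-hx)/\varepsilon)$, and $h\ge\lambda\phi(\tau)/2$ for large $\lambda$. ∎

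A *script* is a finite sequence of profiles to be played after a given history. Its *nominal* estimates and shortfalls are those that result if it is played with zero errors. Its *duration* is $\varepsilon$ times its length. Its *loss* is $\varepsilon$ times the sum, over periods and players, of the nominal shortfalls of the scripted actions.

**Lemma A.2.** *Fix $H,\delta>0$. For all large $\lambda$, any script of duration at most $H$ and loss at most $\delta$ is played, with every period accurate, with probability at least $\exp(-(K+1)\delta\lambda/\varepsilon)$.*

*Proof.* Choose $x\in(0,\tau]$ with $2nHKx\le\delta/2$. Suppose the script has been followed so far with errors at most $x$ in absolute value. Then actual estimates are within $x$ of nominal ones, since both are averages with the same weights.

If the next scripted action of a player has nominal shortfall $g$, its actual shortfall is therefore at most $g+2x$. For large $\lambda$, she plays it and has an error at most $x$ with probability at least $(\kappa/2)\exp(-K\lambda(g+2x))$. The product over players and periods is at least
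$$\exp\Big(-\frac{nH\log(2/\kappa)+K\lambda\delta+\lambda\delta/2}{\varepsilon}\Big).$$
This gives the bound for large $\lambda$. ∎

### A.2. Proof of Proposition 4.1

**Lemma A.3.** *For all $T,\delta>0$ there are $H,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, every history admits a script with these properties:*

* *its duration is at most $H$;*
* *its loss, and the nominal shortfall of each scripted action, are at most $\delta$;*
* *it ends with $\lceil T/\varepsilon\rceil$ repetitions of one profile.*

*Proof.* All estimates here are nominal. Fix $\beta>0$ and $0<d\le\min\{\beta/2,\delta\}$. Build the script from *spells*. At the start of a spell, choose a profile $e$ in which every action has zero shortfall. Repeat $e$ as long as every $e_i$ has shortfall at most $d$. If $\lceil T/\varepsilon\rceil$ repetitions are completed, end the script. Otherwise start a new spell.

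Consider player $i$ during one spell. The number $\ell_i=\max_{b\ne e_i}Q(i,b)$ is constant. By (1), $Q(i,e_i)$ moves monotonically toward $u_i(e)$, closing at least a fraction $\varepsilon$ of the gap each period. Let $d_i$ be the shortfall of $e_i$ just after the spell. If $d_i=0$, she incurs no loss during the spell. If $d_i>0$, then $u_i(e)\le\ell_i-d_i$, and each of her shortfalls in the spell is at most $d_i$.

For a nondecreasing function $F$, put
$$\Psi_i=\sum_bF(Q(i,b))-\max_bF(Q(i,b)).$$
Over the spell, $\Psi_i$ falls by exactly $F(\ell_i)-F(\ell_i-d_i)$. Since estimates stay in $[-3,4]$,
$$\sum_{\text{spells}}\big[F(\ell_i)-F(\ell_i-d_i)\big]\le|A_i|\,[F(4)-F(-3)].\tag{A.2}$$
With $F(q)=q$, this gives $\sum_{\text{spells}}\sum_id_i\le7m$. Each interrupted spell has $d_i>d$ for some $i$. So there are at most $7m/d+1$ spells, and the duration is at most $H=(7m/d+1)(T+1)$.

To bound the loss, divide the player-spell pairs with $d_i>0$ into two groups.

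*Case 1: $\ell_i-u_i(e)>\beta$.* When the shortfall lies in $(0,d]$, we have $Q(i,e_i)-u_i(e)\ge\beta/2$. The shortfall then rises by at least $\varepsilon\beta/2$ in that period. So at most $1+2d/(\varepsilon\beta)$ periods of the spell have a positive shortfall, and the pair contributes at most $d_i(\varepsilon+2d/\beta)$. The total for this group is at most $7m(\varepsilon+2d/\beta)$.

*Case 2: $\ell_i-u_i(e)\le\beta$.* Now $[\ell_i-d_i,\ell_i]$ is contained in
$$J_i=\bigcup_{a\in A}[u_i(a),u_i(a)+\beta].$$
Apply (A.2) with $F(q)$ equal to the length of $J_i\cap(-\infty,q]$. This shows that the $d_i$ in this group sum to at most $m|A|\beta$. Each pair contributes at most $(T+1)d_i$, so the total is at most $(T+1)m|A|\beta$.

Choose $\beta$, then $d$, then $\varepsilon_0$ so that the two totals sum to at most $\delta$. ∎

Proposition 4.1 follows from Lemmas A.2 and A.3, with $T=\log(1/y)$ and loss $\delta/(K+1)$. Indeed, $\lceil T/\varepsilon\rceil$ accurate repetitions of a profile leave it a residue of at most $y$. ∎

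### A.3. Proof of Proposition 4.2

First let $z$ be an improvement on $e$. Take $\bar y\le1/4$ so small that $176m\bar y\le\tau$, and that the first two phases below have total duration at most $1/2$. Throughout those phases, every period already played in them then has weight at least $\varepsilon/2$.

*Phase 1.* For each pair $(i,b)$ with $b\ne e_i$ in turn, require $(b,e_{-i})$ to be played for $\lceil20y/\varepsilon\rceil$ periods. In these periods require $\xi_i\le-2$, and $|\xi_j|\le\tau$ for $j\ne i$.

The old records of $b$ have weight at most $y$ and value at most 4. The new ones have weight at least $10y$ and value at most $-1$. So at the end of the phase,
$$Q(i,b)\le-1/2\quad\text{for all }i\text{ and }b\ne e_i.$$
Since $\varepsilon\le y$, the residue of $e$ is now at most $22my$. By (A.1), $|Q(i,e_i)-u_i(e)|\le2\tau$ for all $i$.

*Phase 2.* Require $\lceil176my/(\tau\varepsilon)\rceil$ accurate plays of $z$.

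If $z_i\ne e_i$, the earlier records of $z_i$ have weight at most $22my$, and the new ones have weight at least $88my/\tau$. Hence $|Q(i,z_i)-u_i(z)|\le2\tau$. So $Q(i,z_i)$ exceeds $Q(i,e_i)$ by at least $\gamma-4\tau$, and exceeds her other estimates by at least $1/2-2\tau$.

If $z_i=e_i$, then $Q(i,z_i)\ge-2\tau$, while her other estimates are at most $-1/2$.

In both cases, every action other than $z_i$ has shortfall at least $\tau$. Further accurate plays of $z$ preserve all these bounds.

*Phase 3.* Require $k=\lceil\log(1/y)/\varepsilon\rceil$ more accurate plays of $z$. At the end, the residue of $z$ is at most $y$.

Below, $C$ denotes constants independent of $y,\varepsilon,\lambda$. The first two phases contain at most $Cy/\varepsilon$ periods. By Assumption 2.1, each goes as required with conditional probability at least $\exp(-C\lambda)$.

A period of phase 3 goes as required unless it is bad. With $c_2=\phi(\tau)/2$ and $\lambda$ large, we have $p\le\exp(-c_2\lambda)\le y$. Also $k\le c_2\lambda/\varepsilon+1$. So phase 3 succeeds with probability at least
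$$(1-y)^k\ge\exp(-2yk)\ge\exp(-C\lambda y/\varepsilon).$$

The three phases take at most $C\log(1/y)/\varepsilon$ periods. A shortest improvement path has fewer than $|A|$ steps, so iterating proves the proposition. ∎

### A.4. Proof of Proposition 4.3

Take $t=0$. Write $y_s=y_s(e)$ and $f_s=1-\theta_s(e)$. At date $s$, the inaccurate periods have total weight at most $y_0+B_s$, so
$$y_s\le f_s+y_0+B_s.\tag{A.3}$$
For $b\ne e_i$, define the surplus
$$S_s(i,b)=N_s(i,b)\,[Q_s(i,b)-u_i(e)]=\sum_k\omega_k1_{\{a_{i,s-k}=b\}}\,[r_{i,s-k}-u_i(e)].$$
Using (2), and $N_s(i,b)\le f_s$, we get
$$\sum_{i,b}w(i,b)S_s(i,b)\le-f_s+W\,[\tau f_s+3(y_0+B_s)].\tag{A.4}$$

Suppose that $y_{s'}\le\rho$ for all $s'\in[0,s)$. I claim that
$$S_s(i,b)\ge-(2\tau+8\rho)f_s-4(\varepsilon+y_0+B_s).\tag{A.5}$$
If every use of $b$ in $[0,s)$ occurred in a bad period, then $S_s(i,b)\ge-4(y_0+B_s)$, and the claim holds.

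Otherwise, let $s'$ be the last period in $[0,s)$ that is not bad and in which $i$ played $b$. By (A.1),
$$Q_{s'}(i,b)\ge Q_{s'}(i,e_i)-\tau\ge u_i(e)-2\tau-8\rho.$$
Also $(1-\varepsilon)^{s-s'}N_{s'}(i,b)\le N_s(i,b)\le f_s$. So the periods before $s'$ contribute at least $-(2\tau+8\rho)f_s$ to $S_s(i,b)$. Period $s'$ contributes at least $-4\varepsilon$. Later uses of $b$ are in bad periods and contribute at least $-4B_s$. This proves (A.5).

Combining (A.4) and (A.5),
$$f_s\le W(3\tau+8\rho)f_s+7W(\varepsilon+y_0+B_s).$$
Since $W(3\tau+8\rho)\le1/2$, inequality (A.3) gives
$$y_s\le(14W+1)(\varepsilon+y_0+B_s).$$
Let $\varepsilon\le\rho/C_1$. By induction, $y_s\le\rho$ for as long as $B_s\le\rho/C_1$. Lemma A.1 and a union bound over $M$ dates finish the proof. ∎

### A.5. Proof of Theorem 3.1

*Part 1.* It suffices to take $\rho\le1/(32W)$. Start from a history with residue at most $\rho/C_1$. Apply Proposition 4.3 with $M=\lfloor\exp(c_1\lambda/\varepsilon)/2\rfloor$. The expected exit time is at least $M/2$.

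For parts 2 and 3 it suffices to find $\rho>0$ with the following property. For every $\delta>0$ there is $H$ such that, for small noise and gain, exit occurs within $H/\varepsilon$ periods with probability at least $\exp(-\delta\lambda/\varepsilon)$ from every history. Repeated trials then bound the expected exit time by $\lceil H/\varepsilon\rceil\exp(\delta\lambda/\varepsilon)$, which is at most $\exp(2\delta\lambda/\varepsilon)$ for large $\lambda$.

*Part 2.* Let $\rho$ be half the distance from $x$ to the nearest point mass. Apply Proposition 4.1 with $y<\rho$.

*Part 3, when $e$ has an improvement.* Take $\rho=1/2$, and apply Proposition 4.1 with $y$ small. If play settles at a profile other than $e$, it has exited. If it settles at $e$, Proposition 4.2 moves it to the improvement with probability at least $\exp(-C_2\lambda y/\varepsilon)$. Since $y$ is arbitrarily small, the property holds.

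*Part 3, when $e$ is strict and $\nu$ is strictly profitable.* I construct a path away from $e$ along which all actions in use have equal estimates.

*Step 1: the path.* Let $I$ be the set of active pairs. For $\mu\in(0,\infty)^I$, put
$$\nu_\mu=\nu+\sum_{(i,b)\in I}\mu(i,b)\,\delta_{(b,e_{-i})},\qquad x(s,\mu)=\delta_e+s\,(\nu_\mu-|\nu_\mu|\,\delta_e),$$
where $|\nu_\mu|\ge1$ is the total mass.

For small $s>0$, the conditional payoff of an active pair under $x(s,\mu)$ is a smooth function $q_{i,b}$ of $\mu(i,b)$ alone. It has a negative derivative, and it falls from above $u_i(e)$ to $u_i(b,e_{-i})<u_i(e)$. The conditional payoff of $e_i$ is a function $p_i(s,\mu)$ that is smooth near $s=0$, with $p_i(0,\mu)=u_i(e)$.

So the equations $q_{i,b}(\mu(i,b))=p_i(s,\mu)$, for $(i,b)\in I$, have a positive solution at $s=0$. Their Jacobian in $\mu$ there is diagonal and invertible. The implicit function theorem gives a $C^1$ solution $\mu(s)$ on some interval $[0,s_1]$. Write $x(s)=x(s,\mu(s))$ and $p_i(s)=p_i(s,\mu(s))$.

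Each coordinate of $x(s)$ other than $e$ either vanishes identically or has a positive derivative at 0. Shrink $s_1$ so that on $[0,s_1]$ these coordinates are nondecreasing, $x(s)(e)\ge1/2$, and $|p_i(s)-u_i(e)|\le\gamma/4$. Each active action has mass at least a constant times $s$. Put $\rho=s_1/2$.

*Step 2: rounding.* Choose $v>0$ with $v|x'(s)(e)|\le1/2$ on $[0,s_1]$. Let $x_k=x(v\varepsilon k)$ for $0\le k\le k^*=\lfloor s_1/(v\varepsilon)\rfloor$. Then $\pi_k=x_k+(x_{k+1}-x_k)/\varepsilon$ is a probability vector, and $x_{k+1}=(1-\varepsilon)x_k+\varepsilon\pi_k$.

Set $D_0=0$. Let the profile $\hat a_k$ be a largest coordinate of $(1-\varepsilon)D_k+\pi_k$, and put
$$D_{k+1}=(1-\varepsilon)D_k+\pi_k-\delta_{\hat a_k}.$$
The maximized vector sums to one, so its largest coordinate is positive. By induction, the coordinates of $D_k$ are at least $-1$ and sum to zero. Also, each $\hat a_k$ uses only active actions and actions in $e$.

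Playing $\hat a_0,\hat a_1,\dots$ from the frequency $\delta_e$ produces the frequency $x_k-\varepsilon D_k$ after $k$ periods. This is within $2|A|\varepsilon$ of $x_k$ in $\ell^1$.

*Step 3: the script.* Fix a small $y$ and let $\varepsilon\le y$. The constants in $O(\cdot)$ depend only on the game and $\nu$. Begin with the script of Lemma A.3, for $T=\log(1/y)$ and loss at most $y$. If it ends at a profile other than $e$, play has exited, and we stop.

Otherwise, append $\lceil\sqrt y/\varepsilon\rceil$ plays of each profile $(b,e_{-i})$ with $b\ne e_i$. This adds loss $O(\sqrt y)$. It leaves the nominal estimates at
$$Q(i,b)=u_i(b,e_{-i})+O(\sqrt y)\le u_i(e)-\gamma/2.$$
Periods other than exactly recorded plays of $e$ now have total weight $O(\sqrt y)$.

Next append $\hat a_0,\dots,\hat a_{k^*-1}$. At step $k$, put $s=v\varepsilon k$. The nominal weights $N$ and totals $NQ$ differ by $O(\sqrt y)$ from those computed under $x(s)$. Hence $Q(i,e_i)=p_i(s)+O(\sqrt y)$. For $k\ge1$, each active action has estimate $p_i(s)+O(\sqrt y/s)$. The inactive estimates do not change, and they stay below $Q(i,e_i)$.

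So each scripted shortfall is $O(\min\{1,\sqrt y/s\})$. Summing over $k$, this part has loss $O(\sqrt y\log(1/y))$. At its end,
$$1-\theta(e)\ge s_1-O(\sqrt y)>\rho.$$
The whole script has duration bounded independently of $\varepsilon$ and the history, and its loss tends to zero with $y$. Lemma A.2 gives the required property.

*Genericity.* Outside a null set no player has two equal payoffs. Every profile is then a strict equilibrium or has an improvement. It remains to exclude payoffs at which some $e$ has a weakly profitable joint deviation but no strictly profitable one.

For fixed $e$ this set of payoffs is semialgebraic. Lowering all the $u_i(e)$ by a common positive amount makes every weakly profitable deviation strictly profitable. So the set meets each line in that direction at most once, and it is null by Fubini's theorem. ∎

### A.6. Proof of Theorem 4.1

The argument compares entry and exit probabilities, in the manner of Ellison (2000).

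Fix $\rho\le1/(32W)$, which is no loss in part 2. Take $c_1$ from Proposition 4.3, small enough to serve for all of $\mathcal E$. Fix $y\le\min\{\bar y,\rho/C_1\}$ with $C_2y\le c_1/8$. Call a date a *hit* if $y_t(z)\le y$ for some $z\in\mathcal E$. Define *marked* dates as follows.

* For part 1, mark the dates with $y_t(e)\le y$.
* For part 2, mark the dates with $y_t(z)>\rho$ for all $z\in\mathcal E$.

In both cases, a date with $y_t(z)\le\rho$ for some $z\in\mathcal E$ is not marked.

There is a constant $H$ such that, for small noise and gain, the following holds:
$$\text{from any marked date, a hit occurs within }h=\lceil H/\varepsilon\rceil\text{ periods with probability at least }q=\exp\Big(-\frac{c_1\lambda}{4\varepsilon}\Big).\tag{A.6}$$
For part 1 this is Proposition 4.2. For part 2, first apply Proposition 4.1 with $\delta=c_1/8$, and then Proposition 4.2.

Let $M=\lfloor\exp(c_1\lambda/\varepsilon)/2\rfloor$. Start a *trial* at the first marked date. If there is no hit within $h$ periods, the trial ends then. After a hit at $z$, it ends when the residue of $z$ first exceeds $\rho$, or after $M$ further periods if that comes first. The next trial starts at the first marked date at or after this end.

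Every marked date belongs to a trial. Each trial contains at most $h$ marked dates and lasts at most $h+M$ periods. By (A.6) and Proposition 4.3, its expected length given the history at its start is at least $qM/2$.

The trials that start before date $t$ have total length at most $t+h+M$. Their expected number is therefore at most $2(t+h+M)/(qM)$. So the long run share of marked dates is at most
$$\frac{2h}{qM}\le\exp\Big(-\frac{c_1\lambda}{2\varepsilon}\Big)$$
for small noise and gain. This proves part 2, because $\theta_t(z)\ge1-y_t(z)$.

For part 1, note that
$$y_t(e)\le1-\theta_t(e)+(1-\varepsilon)^t+B_t.$$
So for large $t$, a date with $\theta_t(e)\ge1-y/3$ is marked unless $B_t>y/3$. Lemma A.1 bounds the probability of this exception. Part 1 follows, with $y/3$ as its radius and a smaller constant $c$. ∎

### A.7. Proof of Corollary 5.1

Part 3 of Assumption 2.1 was not used in Lemmas A.1–A.3 or in Proposition 4.3. So the argument of Appendix A.6 applies once (A.6) is established for some $y\le\rho/C_1$. By Lemma A.2, it suffices to find, from every history, a script of bounded duration and arbitrarily small loss that ends with $\lceil T/\varepsilon\rceil$ plays of $z$. Here $T=\log(1/y)$, and $y$ may be as small as we like.

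Let $\varepsilon\le y$, and begin with the script of Lemma A.3 for $T$ and $\delta$. If it ends at $z$, we are done. Otherwise it ends with a run of some $e\ne z$. In the last period of that run, $Q(i,e_i)=u_i(e)+O(y)$ and the shortfall of $e_i$ is at most $\delta$. So all other nominal estimates of player $i$ are at most $u_i(e)+\delta+O(y)$.

Append $\lceil T/\varepsilon\rceil$ plays of $z$. If $z_i=e_i$, her estimate of this action stays above $u_i(e)-O(y)$, so her shortfall stays below $\delta+O(y)$. If $z_i\ne e_i$, then after $\lceil\sqrt y/\varepsilon\rceil$ periods we have $Q(i,z_i)=u_i(z)+O(\sqrt y)$. Since $u_i(z)\ge u_i(e)+\gamma$, her shortfall is zero from then on, provided that $y$ and $\delta$ are small.

The total loss is $O(\sqrt y+(\delta+y)(T+1))$. It can be made arbitrarily small by choosing $y$ and then $\delta$. ∎
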